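# How Much Does Causal Fairness Lose? Sharp Rates for Pareto Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Corbett-Davies, Gaebler, Nilforoshan, Shroff, and Goel showed that, for almost every distribution, policies satisfying any of three causal fairness definitions are strongly Pareto dominated. Their theorem does not say how large the loss is, or how far the constraints must be relaxed to remove it. We give a sharp quantitative version. Mix any distribution satisfying density and overlap bounds with a fraction $\sigma$ of random noise. The probability that some policy is within $\delta$ of fair and within $\epsilon$ of the Pareto frontier is then at most $(C(\delta+\sqrt\epsilon)/\sigma)^c$. The exponent $c$ is explicit and grows linearly with the number of strata, while $C$ does not depend on that number. A matching lower bound holds for every noise distribution with bounded conditional score densities. We also remove the earlier restriction to finitely many values of the conditioning covariates. With infinitely many values and at least three groups, path-specific fairness almost always forces a lottery.

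## 1 Introduction

Institutions that allocate college seats, loans, or medical care are often asked to satisfy a formal definition of fairness. Corbett-Davies et al. (2023, Theorem 17), building on Nilforoshan et al. (2022), identified a basic difficulty with three such definitions: counterfactual equalized odds, conditional principal fairness, and path-specific fairness. For almost every distribution, each policy satisfying one of them can be replaced by a policy that all stakeholders strictly prefer.

An admissions committee might reasonably want to know more. The theorem allows the improvement to be negligible. It concerns exact fairness, although audits tolerate small violations. It also allows the definitions to condition on only finitely many covariate values.

We set out notation in Section 2. In Section 3, we determine how unlikely it is that a nearly fair policy is nearly efficient. In Section 4, we turn to arbitrary conditioning covariates. Proofs are in the appendices.

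*Contributions.* Our main result, Theorem 1, gives matching upper and lower bounds on the probability that approximate fairness and approximate efficiency are compatible. It covers all three definitions, with constants independent of the number of strata. Theorem 2 removes the hypotheses on the conditioning covariates from the almost-everywhere statement. Theorem 3 shows that path-specific fairness can rule out all use of the covariates, and that the cases of two and three groups differ.

Hardt et al. (2016) observed that group-specific thresholds satisfy equalized odds only where the groups' ROC curves meet. Later work exhibits distributions under which fairness is very costly (Pinzón et al., 2021) and characterizes the fairness–utility frontier of a fixed distribution (Wilms and Heitz, 2026; Xu, 2026). We know of no earlier rate for typical distributions. Our formulation is a smoothed analysis in the sense of Spielman and Teng (2004). Our noise moves mass between the two halves of the score range, as do the perturbations of Corbett-Davies et al.

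## 2 Mathematical Definitions of Fairness and Loss

### 2.1 Formal Setting

An individual has covariates $X\in\mathcal X$, a group $A=\alpha(X)\in\{1,\dots,k\}$ with $k\ge2$, and reduced covariates $W=\omega(X)$. All spaces are Borel subsets of Euclidean spaces, and all maps are Borel. A policy $d:\mathcal X\to[0,1]$ gives the probability of the decision $D=1$. It is *feasible* if $\mathbb E\,d(X)\le b$, where $0<b<1$. The fairness definitions fall into two cases.

**Case (O): conditioning on outcomes.** Distributions are laws of $(X,S)$, the *stratum* is $Z=(S,W)$, and fairness means $D\perp A\mid Z$. Counterfactual equalized odds has $S=Y(1)$ and constant $W$. Conditional principal fairness has $S=(Y(0),Y(1))$. Each potential outcome has at least two possible values. We write $e_a(Z)=\Pr(A=a\mid Z)$.

**Case (P): path-specific fairness.** Distributions are laws of $(A,X_1,\dots,X_k)$, where $X_a\in\alpha^{-1}(a)$ is the path-specific counterfactual of the covariates and $X=X_A$. The stratum is $Z=W$. Fairness means $\mathbb E[d(X_a)\mid W]=\mathbb E[d(X)\mid W]$ for all $a$.

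**Definition 1.** For bounded $f$ on $\mathcal X$, let
$$
R_a(f)=\begin{cases}(\mathbb 1_{A=a}-e_a(Z))f(X)&\text{in (O)},\\ f(X_a)-f(X)&\text{in (P)},\end{cases}
\qquad
\Phi(f)=\sum_a\mathbb E\,\big|\mathbb E[R_a(f)\mid Z]\big|.
$$
The *violation* of a policy $d$ is $\Phi(d)$.

Thus $\Phi$ is a seminorm that vanishes on constants, and $d$ is fair exactly when $\Phi(d)=0$. In (O), it is the average gap between a group's admission rate in a stratum and the overall rate in that stratum.

### 2.2 Pareto Dominance and Its Margin

Given a family $\mathcal U$ of utilities, $d$ is *strongly Pareto dominated* if some feasible $d'$ has $\mathbb E[(d'-d)u]>0$ for all $u\in\mathcal U$. To measure the improvement, we need a scale. Fix a score $v:\mathcal X\to[0,1]$, such as an academic index.

**Definition 2.** The *loss* of a feasible policy is
$$
\ell(d)=\sup\big\{\mathbb E[(d'-d)v]:\ d'\text{ feasible},\ \mathbb E[(d'-d)\mathbb 1_{A=a}]\ge0\text{ for all }a\big\}.
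$$
A distribution is *$(\delta,\epsilon)$-compatible* if some feasible $d$ has $\Phi(d)\le\delta$ and $\ell(d)\le\epsilon$.

The loss is the academic index that could be gained without taking seats from any group. If $\ell(d)>\epsilon$, a single alternative gains more than $\epsilon$ under every utility $v(x)+\lambda_{\alpha(x)}$ with $\lambda\in[0,\infty)^k$. The committee need not agree on the value of diversity to prefer it.

## 3 The Size of the Loss

### 3.1 Regular Distributions and Noise

**Definition 3.** Fix $L\ge2k$. A distribution is *regular* if $v(X)$ has a density bounded by $L$ and the groups overlap: for all $a$,
$$
e_a(Z)\ge1/L\quad\text{in (O)},\qquad \Pr(X_a\in\cdot)\le L\Pr(X\in\cdot)\quad\text{in (P)}.
$$

No smoothness or lower bound on the density is required. Regular distributions form a convex set.

A *reference design* consists of a distribution $\Lambda$ and a function $J=J(Z)\in\{1,\dots,N\}$. Under $\Lambda$, we require that $A$, $Z$, and $v(X)$ be independent, and that $A$, $J$, and $v(X)$ be uniform on their respective ranges $\{1,\dots,k\}$, $\{1,\dots,N\}$, and $[0,1]$. In (P), given $X$, the $X_a$ with $a\ne A$ are drawn independently from $\Lambda(X\in\cdot\mid A=a)$. In (O), we require $N\ge2$.

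The existence of a design is a condition on the state space, not on the population. With finitely many strata, it holds with $J=Z$ whenever every score is possible in every group and stratum. If $Z$ is atomless under $\Lambda$, every $N$ is available.

Let $\phi(s)=\operatorname{sign}(s-\frac12)$, draw $\theta$ uniformly from $[-1,1]^{k\times N}$, and define the noise $\xi_\theta$ by
$$
\frac{d\xi_\theta}{d\Lambda}=\begin{cases}1+\theta_{A,J}\,\phi(v(X))&\text{in (O)},\\ 1+\frac1{k-1}\sum_{a\ne A}\theta_{a,J}\,\phi(v(X_a))&\text{in (P)}.\end{cases}\tag{1}
$$
More generally, call a random distribution *admissible noise* if, in every realization, the conditional density of $v(X)$ given $Z$ is at most $L$. In (P), we ask the same of each $v(X_a)$. The noise (1) is admissible.

### 3.2 A Sharp Rate

**Theorem 1.** *Fix a reference design. For $\delta,\epsilon\ge0$, put $h=\delta+\sqrt\epsilon$, and let*
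$$
c=(k-1)(N-1)\quad\text{in (O)},\qquad c=k(N-1)+1\quad\text{in (P)}.
$$
*There are positive constants $C$ and $\sigma_0$, depending only on $k$, $b$, and $L$, with the following properties.*

*(a) For every regular $\mu$ and every $0<\sigma\le1$,*
$$
\Pr\big[(1-\sigma)\mu+\sigma\xi_\theta\text{ is }(\delta,\epsilon)\text{-compatible}\big]\le\Big(\frac{Ch}{\sigma}\Big)^{c}.
$$

*(b) Suppose there are exactly $N$ strata, $J=Z$, and $0<h\le\sigma\le\sigma_0$. For every admissible noise $\xi$, there is a regular $\mu$ such that*
$$
\Pr\big[(1-\sigma)\mu+\sigma\xi\text{ is }(\delta,\epsilon)\text{-compatible}\big]\ge\Big(\frac{h}{C\sigma}\Big)^{c}.
$$

These may be read as outer probabilities. By (b), no admissible noise improves the dependence of (a) on $\delta$, $\epsilon$, $\sigma$, or $N$, beyond the value of $C$.

The proofs are in Appendices A and B. For (a), a policy of loss $\epsilon$ lies within $O(\sqrt\epsilon)$ of a threshold policy. Fairness and the budget confine such policies to a set of diameter $O(\sigma)$. Each equation left over after choosing the thresholds then contributes a factor of order $h/\sigma$. For (b), we construct a list of $(C\sigma/h)^c$ distributions, at least one of which offsets any given realization of the noise.

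Taking $\delta=\sqrt\epsilon=\sigma/(4C)$ gives a margin that does not shrink as strata are added.

**Corollary 1.** *In the setting of Theorem 1(a), with probability at least $1-2^{-c}$, every feasible policy with violation at most $\sigma/(4C)$ has loss greater than $\sigma^2/(4C)^2$.*

The exponent separates definitions that an almost-everywhere theorem treats alike. With two groups and a binary outcome, counterfactual equalized odds has $c=1$. With four groups and ten values of $W$, conditional principal fairness has $c=117$. In (P), coarsening $W$ can only decrease $\Phi$. The bound for constant $W$ therefore applies to every $\omega$, including $W=X$.

## 4 Fairness with Arbitrary Reduced Covariates

We now drop regularity and the reference design. *Almost every* means outside a shy subset of the stated convex set of distributions, with the total variation norm (Hunt et al., 1992; Anderson and Zame, 2001).

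A family $\mathcal U$ is *consistent modulo $\alpha$* if its members agree in sign and in their ordering of each group. A distribution is *$\mathcal U$-fine* if every $u(X)$, $u\in\mathcal U$, has a density.

In (P), we fix an atomless law $\rho_a$ on each $\alpha^{-1}(a)$. We work in the set $\mathbf Q(\rho)$ of distributions having a density with respect to $\mathrm{Unif}\{1,\dots,k\}\otimes\rho_1\otimes\dots\otimes\rho_k$. Corbett-Davies et al. do not fix a dominating measure. We do so because a policy could otherwise be altered, at no cost, on covariates that occur only counterfactually.

**Theorem 2.** *Let $\mathcal U$ be consistent modulo $\alpha$, and let $\omega$ be arbitrary.*

*(a) For almost every $\mathcal U$-fine distribution, the following holds for all budgets simultaneously. A feasible policy satisfying conditional principal fairness is strongly Pareto dominated, unless it agrees a.s. with a group-specific threshold policy that is fair under every $\mathcal U$-fine distribution.*

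*(b) Suppose each $\rho_a$ is $\mathcal U$-fine, and $\rho_a(u>0)>0$ for some $a$ and $u\in\mathcal U$. For almost every distribution in $\mathbf Q(\rho)$, every feasible policy satisfying path-specific fairness is strongly Pareto dominated.*

The exception in (a) is needed even when $W$ is binary. If $W=\mathbb 1_{u(X)>0}$, the policy $\mathbb 1_{u>0}$ is always fair, and it is optimal on the open set where $\Pr(u(X)>0)<b$. The second part of Theorem 17 of Corbett-Davies et al. requires the same proviso.

Those authors also show that path-specific fairness forces a lottery when $W=X$ and a positivity condition holds. With three groups, much less conditioning suffices.

**Theorem 3.** *(a) Suppose $k\ge3$, and that for at least two groups $a$, the law of $W$ under $\rho_a$ is not finitely supported. For almost every distribution in $\mathbf Q(\rho)$, every policy satisfying path-specific fairness is a.s. constant.*

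*(b) If $\omega$ has finite range, or if $k=2$ and $\omega$ has countable range, then every distribution in $\mathbf Q(\rho)$ admits a feasible fair policy that is not a.s. constant.*

Part (a) makes no assumption about utilities, which may depend on outcomes. Its proof uses strata of very small probability, so it should be read as a statement about exact fairness.

## 5 Conclusion

Under density and overlap bounds, a random change of size $\sigma$ in the population typically leaves causally fair policies a loss of order at least $\sigma^2$. This remains true when violations up to a small multiple of $\sigma$ are allowed, and exceptions become exponentially rare as strata are added.

Two questions remain. Theorem 1 fixes the score, and the rate may differ when the score is itself a function of the distribution. Also, our extremal distributions oscillate rapidly, so smoother populations may obey stronger bounds.

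## Appendix A. Proof of Theorem 1(a)

In Appendices A and B, $C$ and implied constants depend only on $k,b,L$ and may change between lines. For $t\in[0,1]^k$ and $s\in[0,1]$, write
$$
\tau_t(x)=\mathbb 1_{v(x)>t_{\alpha(x)}},\qquad g(s)=\int_s^1\phi=\min(s,1-s).
$$

**Lemma 1.** *Under a regular distribution, let $f=f(X)$ be bounded.*

1. *$\Phi(f)\le C\,\mathbb E|f|$.*
2. *If $f\ge0$, then $\mathbb Ef\le L(\mathbb E[f\mathbb 1_{A=a}]+\Phi(f))$ for every $a$.*
3. *If $f$ does not change sign within any group, then $\mathbb E|f|\le C(\Phi(f)+|\mathbb Ef|)$.*

**Proof.** In (O), put $f_a=\mathbb E[f\mid A=a,Z]$ and $\bar f=\mathbb E[f\mid Z]$. Then
$$
2\,\mathbb E|f|\ge\Phi(f)=\sum_a\mathbb E[e_a|f_a-\bar f|]\ge L^{-1}\sum_a\mathbb E|f_a-\bar f|.
$$
This gives the first claim. It also gives the second, since $\mathbb Ef_a\le L\,\mathbb E[f\mathbb 1_{A=a}]$. The third is immediate if all groups have the same sign. Otherwise $f_a\ge0\ge f_{a'}$ for some $a\ne a'$, so $|\bar f|\le|\bar f-f_a|+|\bar f-f_{a'}|$. Hence
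$$
\mathbb E|f|=\sum_a\mathbb E[e_a|f_a|]\le\Phi(f)+\mathbb E|\bar f|\le(1+L)\Phi(f).
$$

In (P), we have $\mathbb E|f(X_a)|\le L\,\mathbb E[|f|\mathbb 1_{A=a}]$ and $\sum_a|\mathbb Ef(X_a)-\mathbb Ef|\le\Phi(f)$. These give the first two claims. For the third, $\mathbb E|f|\le\sum_a|\mathbb Ef(X_a)|\le\Phi(f)+k|\mathbb Ef|$. ∎

Put $\mu_\theta=(1-\sigma)\mu+\sigma\xi_\theta$, and use the subscript $\theta$ for quantities computed under it. Each $\mu_\theta$ is regular, with $\mu_\theta\le2\mu_0$ and $|\mu_\theta-\mu_0|\le\sigma\Lambda$. The law of $(A,Z)$, and hence $R_a$, does not depend on $\theta$. In (P), neither does the law of $X$.

We may assume $0<h\le h_0\sigma$ for a small constant $h_0$. Larger $h$ is handled by enlarging $C$, and $h=0$ by monotonicity.

*Step 1: Reduction to thresholds.* We use a margin inequality of the kind familiar from classification (Tsybakov, 2004). For any $t$, we have $\Pr(|v-t_A|\le s)\le2kLs$. If $0\le f\le1$, taking $s=\mathbb Ef/(4kL)$ gives
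$$
\mathbb E[f\,|v-t_A|]\ge s(\mathbb Ef-2kLs)=\frac{(\mathbb Ef)^2}{8kL}.\tag{2}
$$
Suppose $d$ witnesses the compatibility of $\mu_\theta$. Choose a policy $d_1\ge d$ with $\mathbb E_\theta d_1=b$, and let $\tau_t$ admit the same mass as $d_1$ from each group. Then
$$
\epsilon\ge\mathbb E_\theta[(\tau_t-d)v]=\mathbb E_\theta[|\tau_t-d_1|\,|v-t_A|]+\mathbb E_\theta[(d_1-d)v].
$$
Apply (2) to both terms, with zero thresholds in the second. This gives $\mathbb E_\theta|\tau_t-d|\le C\sqrt\epsilon$. By Lemma 1(1),
$$
\mathbb E_\theta\tau_t=b,\qquad\Phi_\theta(\tau_t)\le Ch.\tag{3}
$$

*Step 2: Locating the thresholds.* Let $T$ be the set of $t$ satisfying (3) for some $\theta$. Lemma 1(2), applied to $\tau_t$ and $1-\tau_t$, gives
$$
b\le L^2(1-t_a)+Ch,\qquad1-b\le L^2t_a+Ch.
$$
For small $h_0$, it follows that $g(t_a)\ge\min(b,1-b)/(2L^2)$ throughout $T$.

Since $\Phi(f)=\sum_a\sup_{|\psi|\le1}\mathbb E[R_a(f)\psi(Z)]$, we have $|\Phi_\theta(\tau_t)-\Phi_0(\tau_t)|\le k\sigma$. Also $|\mathbb E_\theta\tau_t-\mathbb E_0\tau_t|\le\sigma$. For $t,t'\in T$, the function $\tau_t-\tau_{t'}$ does not change sign within any group, so Lemma 1(3) yields
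$$
\mathbb E_0|\tau_t-\tau_{t'}|\le C\sigma.
$$
The map $\tau_t\mapsto(\mathbb E_0[\tau_t\mathbb 1_{A=a}])_a$ is an isometry from threshold policies in $L^1(\mu_0)$ into $\ell_1^k$. In (P), the image of $T$ lies in the hyperplane where the coordinates sum to $b$.

Set $p=k$ in (O) and $p=k-1$ in (P). Then $T$ contains an $h$-net, in this metric, of at most $(C\sigma/h)^p$ points. By Lemma 1(1) and $\mu_\theta\le2\mu_0$, whenever $\mu_\theta$ is compatible, some point $t$ of the net satisfies
$$
\Phi_\theta(\tau_t)+|\mathbb E_\theta\tau_t-b|\le Ch.\tag{4}
$$

*Step 3: A fixed threshold vector.* Fix $t\in T$, and put
$$
F_{a,j}(\theta)=\mathbb E_\theta[R_a(\tau_t)\mathbb 1_{J=j}],\qquad y_{a,j}=\frac{\sigma g(t_a)}{kN}\theta_{a,j}.
$$
Then $\sum_{a,j}|F_{a,j}(\theta)|\le\Phi_\theta(\tau_t)$, and $y$ has density at most $(CN/\sigma)^{kN}$. Let $m=c+p$. Recall that an $\ell_1$ ball of radius $r$ in $\mathbb R^m$ has volume $(2r)^m/m!$.

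In (P), $m=kN$, and (1) gives $F(\theta)=F(0)+y$. Thus (4) confines $y$ to a set of volume at most $(Ch)^m/m!$.

In (O), $m=(k-1)N+1$. Write $s_j=\sum_ay_{a,j}$ and $\bar e_{a,j}=\mathbb E_\Lambda[e_a(Z)\mid J=j]$, where $e_a$ is computed under $\mu_0$. Then (1) gives
$$
F_{a,j}(\theta)=F_{a,j}(0)+y_{a,j}-\bar e_{a,j}s_j,\qquad\mathbb E_\theta\tau_t=\mathbb E_0\tau_t+\sum_js_j.
$$
The linear map
$$
y\mapsto\Big((y_{a,j}-\bar e_{a,j}s_j)_{a<k,\,j\le N},\ \sum_js_j,\ s_2,\dots,s_N\Big)
$$
is a composition of shears and a permutation, so it preserves volume. By (4), its first $m$ coordinates lie in a fixed $\ell_1$ ball of radius $Ch$. Each of the other $N-1$ has absolute value at most $\sigma/(2N)$.

In both cases, (4) therefore has probability at most
$$
\Big(\frac{CN}\sigma\Big)^{kN}\frac{(Ch)^m}{m!}\Big(\frac\sigma N\Big)^{kN-m}\le\Big(\frac{Ch}\sigma\Big)^m,
$$
where we used $N\le m$ and $m!\ge(m/\mathrm e)^m$. A union bound over the net gives $(C\sigma/h)^p(Ch/\sigma)^{c+p}$. Since $p\le kc$, this is at most $(Ch/\sigma)^c$ after enlarging $C$. ∎

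## Appendix B. Proof of Theorem 1(b)

We construct at most $(C\sigma/h)^c$ regular distributions such that, for each realization of $\xi$, at least one gives a compatible mixture. One of them must then succeed with probability at least $(h/(C\sigma))^c$.

*Step 1: The list.* Let $\kappa>0$ be a small constant, and choose $r\in[\kappa h/2,\kappa h]$ with $1/r$ an even integer. In particular, $r\le\sigma$. Implied constants in Steps 2–4 do not depend on $\kappa$.

A *profile* is a probability vector $\pi$ whose $N$ entries are positive multiples of $1/(2N)$. There are at most $4^N$ profiles. Let $\rho_{a,j}$ be the law of $X$ under $\Lambda$ given $A=a,Z=j$.

For $\eta\in[-\frac12,\frac12]^{k\times N}$, define a distribution $\beta_{\pi,\eta}$ as follows. Draw $Z\sim\pi$ and an independent uniform $A$.

- In (O), split each interval $[ir,(i+1)r)$ into consecutive pieces of lengths $r\pi_1,\dots,r\pi_N$. Let $B_j$ be the union of the $j$-th pieces. Given $A=a,Z=j$, draw $X$ from $\pi_j^{-1}\mathbb 1_{B_j}(v)(1+\eta_{a,j}\phi(v))\rho_{a,j}$.
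- In (P), put $\chi(s)=\cos(2\pi s/r)$, where $\pi$ here is the usual constant. Given $A$ and $Z=j$, draw $X$ from $\rho_{A,j}$. Independently, draw each $X_a$, $a\ne A$, from $(1+\frac14\chi(v)+\eta_{a,j}\phi(v))\rho_{a,j}$.

These distributions are regular. In (O), fix $\eta_{1,j}=\eta_{a,1}=0$ for all $a,j$. In (P), fix $\eta_{a,1}=0$ for $a<k$. Exactly $c$ coordinates remain free.

Our list consists of the $\beta_{\pi,\eta}$ whose free coordinates lie in a grid of mesh at most $\kappa r$ in $[-K\sigma,K\sigma]^c$, with the constant $K$ determined in Step 2. Since $N\le2c$, the list has the required size.

*Step 2: An exact solution off the grid.* Fix a realization of $\xi$. Because $\sum_j(\lfloor N\xi(Z=j)\rfloor+1)\le2N$, some profile satisfies $\xi(Z=j)\le2\pi_j$ for all $j$. Fix it, and put $\nu_\eta=(1-\sigma)\beta_{\pi,\eta}+\sigma\xi$. Conditional on any value of $Z$, or of $(A,Z)$, the component $\xi$ has weight $O(\sigma)$, and this weight does not depend on $\eta$.

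Under $\nu_\eta$, let $M_{a,j}(d)$ denote $\mathbb E[d(X)\mid A=a,Z=j]$ in (O) and $\mathbb E[d(X_a)\mid Z=j]$ in (P). With $q_a=1-t_a$,
$$
M_{a,j}(\tau_t)=q_a+O(\sigma)+\eta_{a,j}G_{a,j}(t_a),\tag{5}
$$
where $|G_{a,j}|\le1$ and $G_{a,j}\ge g/4-Cr$. Both $G_{a,j}$ and the error term are continuous in $t$ and independent of $\eta$.

A policy is fair and exhausts the budget exactly when
$$
\begin{aligned}
&M_{a,j}=M_{1,j}\ \ (a>1),&&\textstyle\sum_j\Pr(Z=j)M_{1,j}=b&&\text{in (O)},\\
&M_{a,j}=\mathbb E[d(X)\mid Z=j],&&\mathbb E\,d(X)=b&&\text{in (P)}.
\end{aligned}\tag{6}
$$
In (P), $\mathbb E[\tau_t(X)\mid Z=j]=\bar q+O(\sigma)$ is independent of $\eta$, where $\bar q$ is the mean of the $q_a$.

For $d=\tau_t$, exactly $k$ of the equations (6) involve no free coordinate. In (O), they read $q_1=b+O(\sigma)$ and $q_a=q_1+O(\sigma)$ for $a>1$. In (P), they read $\bar q=b+O(\sigma)$ and $q_a=\bar q+O(\sigma)$ for $a<k$.

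Either system can be written as $q=b\mathbf 1+\Psi(q)$, with $\Psi$ continuous and $O(\sigma)$. For small $\sigma_0$, Brouwer's theorem on $[0,1]^k$ gives a solution. Fix the corresponding $t$. Then $t_a=1-b+O(\sigma)$, so the $G_{a,j}(t_a)$ are bounded away from zero.

Each remaining equation involves its own single free coordinate. By (5), these equations have a solution $\eta^*$ with $\|\eta^*\|_\infty\le K\sigma$. We take $\sigma_0\le1/(2K)$.

*Step 3: Repair.* Choose a grid point $\eta$ with $\|\eta-\eta^*\|_\infty\le\kappa r$. Each $M_{a,j}(\tau_t)$ moves by at most $\kappa r$. We undo this by changing $\tau_t$ on the band $I=\{x:|v(x)-t_{\alpha(x)}|\le r\}$. For $\|y\|_\infty\le\frac14$, let $d_y=\tau_t$ off $I$, and on $I$ let
$$
d_y=\begin{cases}\frac12+y_{a,j}&\text{where }\alpha=a,\ v\in B_j,\text{ in (O)},\\ \frac12+y_0+y_{a,j}\chi(v)&\text{where }\alpha=a,\ \omega=j,\text{ in (P)}.\end{cases}
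$$
Each half of the band is a full period of $\mathbb 1_{B_j}$ and of $\chi$. Under $\beta_{\pi,0}$, replacing $\tau_t$ by $d_y$ therefore has exactly the following effects.

- In (O), $M_{a,j}$ changes by $2ry_{a,j}$.
- In (P), $\mathbb E\,d(X)$ changes by $2ry_0$, and $M_{a,j}-\mathbb E[d(X)\mid Z=j]$ changes by $\frac{k-1}{4k}ry_{a,j}$.

Under $\nu_\eta$, the effects are the same up to errors $O(\sigma r)$ that are continuous in $y$. Indeed, $\eta=O(\sigma)$, and admissibility shows that $\sigma\xi$ puts mass $O(\sigma r\pi_j)$ on each relevant band event in stratum $j$.

In (O), we ask that every $M_{a,j}$ return to its value at $(\eta^*,\tau_t)$. In (P), we impose (6) directly. Both requirements take the form $y=\Psi'(y)$, with $\Psi'$ continuous and $\|\Psi'\|_\infty\le C(\sigma+\kappa)$. For small $\sigma_0$ and $\kappa$, this is at most $\frac14$. Brouwer's theorem gives a policy $d=d_y$ that is fair and exhausts the budget under $\nu_\eta$.

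*Step 4: Compatibility.* Any competitor $d'$ in Definition 2 admits the same mass as $d$ from each group. Hence
$$
\mathbb E[(d'-d)v]=\mathbb E[(d'-d)(v-t_A)]\le\mathbb E[(\tau_t-d)(v-t_A)]\le Cr^2.
$$
Thus $\Phi(d)=0$ and $\ell(d)\le Cr^2$.

There is also a threshold policy $\tau'$ that has the same group masses as $d$ and agrees with $d$ off $I$. It has $\ell(\tau')=0$ and $\Phi(\tau')=\Phi(\tau'-d)\le Cr$. Since $\max(\delta,\sqrt\epsilon)\ge h/2$ and $r\le\kappa h$, one of $d$ and $\tau'$ witnesses compatibility when $\kappa$ is small. ∎

## Appendix C. Prevalence and the Proof of Theorem 2

Let $\mathbf Q$ be either the set of $\mathcal U$-fine distributions or $\mathbf Q(\rho)$. Countable unions of shy sets are shy (Anderson and Zame, 2001). We use the following sufficient condition.

**Lemma 2.** *A Borel set $E\subseteq\mathbf Q$ is shy if some random $\xi$, taking values in a compact subset of $\mathbf Q$, satisfies $\Pr(\nu+\sigma\xi\in E)=0$ for every finite signed measure $\nu$ and every $\sigma\in(0,1]$.*

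**Proof.** For $\mu\in\mathbf Q$, the law of $\mu+\sigma(\xi-\mu)$ gives zero mass to every translate of $E$. Its compact support lies in $\mu+\sigma(\mathbf Q-\mu)$ and shrinks to $\mu$ as $\sigma\to0$. This verifies the definition of relative shyness. ∎

**Lemma 3.** *For each $\Lambda\in\mathbf Q$, almost every $\mu$ satisfies $\Lambda\ll\mu$.*

**Proof.** Let $f_\mu$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\Lambda$. The map $\mu\mapsto f_\mu$ is linear and continuous into $L^1(\Lambda)$. The sets $\{\mu:\Lambda(f_\mu=0)\ge1/n\}$ are therefore closed, and the exceptional set is their union.

Choose $\psi$ with $0<|\psi|\le1$ and $\mathbb E_\Lambda\psi=0$. Let $\xi=(1+\theta\psi)\Lambda$, with $\theta$ uniform on $[-1,1]$. The sets $\{f_\nu+\sigma(1+\theta\psi)=0\}$ are disjoint for distinct $\theta$, so all but countably many are null. Lemma 2 applies. ∎

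We also use this result of Corbett-Davies et al. (2023, Appendix E). Suppose $\mathcal U$ is consistent modulo $\alpha$, $u\in\mathcal U$, and $u(X)$ has a density. Then a feasible policy that is not strongly Pareto dominated agrees a.s. with some $\mathbb 1_{u(x)>t_{\alpha(x)}}$, $t\in[0,\infty]^k$, and has mean $\min(b,\Pr(u(X)>0))$.

**Proof of Theorem 2(a).** Here $\tau_t$ denotes a threshold policy for a fixed $u\in\mathcal U$. Let $p_a$ and $n_a$ be densities of $\Pr(A=a,Z\in\cdot)$ and $\mathbb E[d\,\mathbb 1_{A=a};Z\in\cdot]$. Then $\Phi(d)$ is the integral of $\sum_a|n_a-p_a\sum_in_i/\sum_ip_i|$, a Lipschitz function on the cone $0\le n\le p$. So $\Phi$ is Lipschitz in the distribution, uniformly over policies, and $\Phi_\mu(\tau_t)$ is jointly continuous in $(\mu,t)$.

A *test* consists of a $\mathcal U$-fine law $\rho$ of $X$, groups $a\ne a'$, and a function $\psi$ with $|\psi|\le1$ and $\mathbb E_\rho[\psi\mid A,W]=0$ that vanishes outside $\{A=a,\ \rho(A=a'\mid W)>0\}$. It *detects* $t$ if $G(t_a):=\mathbb E_\rho[\psi\tau_t]\ne0$.

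Fix a test and three values $s_1,s_2,s_3$ of $S$, and put $\Lambda=\rho\otimes\mathrm{Unif}\{s_1,s_2,s_3\}$. Let $E$ be the set of $\mu\gg\Lambda$ under which $\tau_t$ is fair for some detected $t$. The detected $t$ form a $\sigma$-compact set, so $E$ is Borel. We show that it is shy.

Put $\mu_\theta=\nu+\sigma(1+\theta_S\psi)\Lambda$, with $\theta$ uniform on $[-1,1]^3$. We may assume $\mu_{\theta^0}\in E$ for some $\theta^0$. The law of $(A,Z)$ does not depend on $\theta$. Since $\Lambda\ll\mu_{\theta^0}$, we have $e_{a'}>0$, $\Lambda$-a.s. on $\{\psi\ne0\}$. Define the integrable functions
$$
H_i=\mathbb 1_{S=s_i,\ e_{a'}>0}\Big(\mathbb 1_{A=a}-\frac{e_a}{e_{a'}}\mathbb 1_{A=a'}\Big).
$$
Fairness of $\tau_t$ under $\mu_\theta$ implies
$$
0=\mathbb E_\theta[H_i\tau_t]=\mathbb E_{\theta^0}[H_i\tau_t]+\tfrac\sigma3(\theta_i-\theta_i^0)G(t_a),\qquad i=1,2,3.
$$
Only $t_a$ and $t_{a'}$ appear. Reparametrize both by the distribution function of $u$ under the finite measure $\Lambda+\sum_i|H_i|\mu_{\theta^0}$. Then $G$ and $\mathbb E_{\theta^0}[H_i\tau_t]$ are Lipschitz in the two parameters. Splitting according to $|G|\ge1/n$, we find that $\{\theta:\mu_\theta\in E\}$ lies in countably many Lipschitz images of subsets of $\mathbb R^2$. It is null in $\mathbb R^3$, so $E$ is shy.

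By the Lindelöf property, countably many tests detect every detectable $t$. Likewise, there are countably many $\gamma_n\in\mathbf Q$ such that any $\tau_t$ that is unfair under some member of $\mathbf Q$ is unfair under some $\gamma_n$. By Lemma 3 and the above, almost every $\mu$ dominates all the $\gamma_n$ and makes no detectable $\tau_t$ fair.

Let $\tau_t$ be fair under such a $\mu$. Take $\rho$ to be its law of $X$, and consider the tests
$$
\psi=(\tau_t-\mathbb E_\rho[\tau_t\mid A,W])\,\mathbb 1_{A=a,\ \rho(A=a'\mid W)>0}.
$$
As $t$ is undetectable, $\mathbb E_\rho\psi^2=\mathbb E_\rho[\psi\tau_t]=0$. Thus, in almost every stratum containing at least two groups, $\tau_t$ is constant within each group. By fairness, these constants agree.

In almost every stratum, then, either $A$ or $\tau_t$ is a.s. constant. This property implies fairness and passes to every distribution dominated by $\mu$. Hence $\tau_t$ is fair under every $\gamma_n$, and so throughout $\mathbf Q$. The exceptional set did not involve $b$, and the quoted result completes the proof. ∎

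**Proof of Theorem 2(b).** Let $\Lambda$ be the product measure defining $\mathbf Q(\rho)$. By Lemma 3, we may restrict attention to $\mu$ equivalent to $\Lambda$. Policies that agree a.s. at $X$ then agree a.s. at every $X_a$.

On group $a$, let $v$ be $u$ composed with its distribution function under $\rho_a$. Then $v$ is uniform under $\rho_a$, and threshold policies for $u$ agree a.s. with threshold policies $\tau_t$ for $v$.

A feasible fair policy that is not strongly dominated is therefore some $\tau_t$ with
$$
\mathbb E\,\tau_t(X_a)=\mathbb E\,\tau_t(X)\in(0,1)\quad\text{for all }a.\tag{7}
$$
In particular, $t\in(0,1)^k$. Moreover, either $\mathbb E\,\tau_t(X)=b$, or $t$ is the fixed vector representing $\mathbb 1_{u>0}$. The set $E$ of distributions admitting such a $t$ is Borel, by continuity and $\sigma$-compactness.

Use the noise (1) with $N=1$, put $\mu_\theta=\nu+\sigma\xi_\theta$, and assume $\mu_{\theta^0}\in E$ for some $\theta^0$. The law of $X$ is independent of $\theta$, while
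$$
\mathbb E_\theta\tau_t(X_a)=\mathbb E_{\theta^0}\tau_t(X_a)+\tfrac\sigma k(\theta_a-\theta_a^0)g(t_a).
$$
For the fixed vector $t$, (7) thus determines $\theta$. In the other case, the left side equals $b$, so $\theta_a=H_a(t_a)$ for a locally absolutely continuous function $H_a$ on $(0,1)$.

The set $\{t:\mathbb E\,\tau_t(X)=b\}$ is null, because the mean decreases strictly in each coordinate. The product map $(H_1,\dots,H_k)$ preserves null sets. Indeed, each $H_a$ is Lipschitz on countably many pieces that cover $(0,1)$ except for a null set with null image. Hence $\{\theta:\mu_\theta\in E\}$ is null, and Lemma 2 applies. ∎

## Appendix D. Proof of Theorem 3

Part (a) is related to generic completeness in econometrics (Andrews, 2011). Its proof uses sparse random perturbations, a device also found in the study of Haar null cones (Esterle et al., 2016).

*Part (a).* Fix $\gamma\in\mathbf Q(\rho)$ under which $W$ is not finitely supported. We claim that almost every $\mu$ satisfies
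$$
\inf_B\big\|\mu(\cdot\mid W\in B)-\gamma(\cdot\mid W\in B)\big\|=0,\tag{8}
$$
where $B$ ranges over sets of positive probability under both laws. Condition (8) defines a $G_\delta$ set.

Choose disjoint sets $B_{i,n}$, for $i\ge1$ and $1\le n\le4^i$, each of positive $\gamma$-probability. Let $B_i$ be a uniformly random member of the $i$-th collection, and put
$$
\xi=\sum_i2^{-i}\gamma(\cdot\mid W\in B_i).
$$
Its range is a continuous image of a product of finite sets, and so is compact. For any finite signed measure $\nu$,
$$
\mathbb E\sum_i2^i|\nu|(W\in B_i)\le\|\nu\|\sum_i2^{-i}<\infty.
$$
Almost surely, then, $2^i|\nu|(W\in B_i)\to0$. The restriction of $\nu+\sigma\xi$ to $\{W\in B_i\}$, multiplied by $2^i/\sigma$, differs from $\gamma(\cdot\mid W\in B_i)$ by $o(1)$. Lemma 2 proves the claim.

Let $a_0$ be a group in which $W$ is not finitely supported, and let $a,a'$ be two other groups. Take $\gamma$ to have $A=a_0$ and independent $X_i\sim\rho_i$, except that $X_a\sim f\rho_a$ and $X_{a'}\sim f'\rho_{a'}$. Here $f$ and $f'$ range over countable $L^1$-dense sets of probability densities. Almost every $\mu$ satisfies (8) for all these choices.

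Any policy $d$ that is fair under such a $\mu$ has $\mathbb E_\mu[d(X_a)-d(X_{a'})\mid W\in B]=0$ for every $B$ of positive probability. By (8),
$$
\mathbb E_{\rho_a}[fd]=\mathbb E_{\rho_{a'}}[f'd]
$$
for all $f,f'$. Thus $d$ is a.e. equal to a single constant on all groups other than $a_0$. The same holds with a second group $a_1$ in place of $a_0$. Since there is a third group, the two constants agree.

*Part (b).* It suffices to find a bounded $f$, not a.s. constant, with $\Phi(f)=0$. Then $b/2+\kappa f$ is a feasible fair policy for small $\kappa>0$.

If $\omega$ has finite range, fairness consists of finitely many homogeneous linear equations. Since $X$ is atomless, step functions with sufficiently many pieces include a nonconstant solution.

Now let $k=2$ and let $\omega$ have countable range. Write $X'$ for the counterfactual in the other group. Fairness is equivalent to
$$
\mathbb E[f(X')\mid A,W]=\mathbb E[f(X)\mid A,W].\tag{9}
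$$
Call the level sets of $(\alpha,\omega)$ *cells*. Consider the Markov chain on $\mathcal X$ that moves from any point of a cell according to the law of $X'$ given that cell. From null cells, use any fixed law.

Choose a cell $\Gamma$ of positive probability. Extend a bounded function $f$ on $\Gamma$ by letting $f(x)$ be its expected value at the first visit to $\Gamma$ from $x$, counting zero if there is no visit. The extension is bounded and linear in $f|_\Gamma$. On every other cell, it is constant and satisfies (9), by the Markov property.

Only the single equation for $\Gamma$ remains. Among step functions on three pieces of $\Gamma$ of positive probability, its solutions have dimension at least two. One of them is nonconstant. ∎
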